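\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\T}{^{\mathsf{T}}}

\begin{document}

\title{An Elementary Derivation of Asymptotic Confidence Sets
       for Regularized Kernel Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel ridge regression, kernel logistic regression and related methods
estimate the minimizer $f_{P,\lambda_0}$ of a regularized risk over a
reproducing kernel Hilbert space $H$. For a Hadamard-differentiable functional
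$\psi:H\to\R^m$, Hable (2012) proved that a plug-in estimator of the asymptotic
covariance matrix is strongly consistent and that the resulting ellipsoids are
asymptotically correct confidence sets for $\psi(f_{P,\lambda_0})$. His proof
rests on empirical process theory and on differentiating the minimizer with
respect to the underlying measure. This article gives a short, self-contained
proof of the whole result, including asymptotic normality, under weaker
assumptions. The only limit theorems for sums that it uses are the strong law
of large numbers and the central limit theorem in finite dimensions. It needs
neither weak convergence in a function space nor convergence of operators in
norm.
\end{abstract}

\section{Introduction}\label{sec-intro}

A regularized kernel method fits a function $f_n$ to $n$ observations by
minimizing the average loss plus a penalty $\Lambda_n\|f\|^2$ over a
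reproducing kernel Hilbert space (RKHS) $H$; see \cite{SC08}. If the possibly
data-driven parameter $\Lambda_n$ tends to some $\lambda_0>0$, then $f_n$
estimates the minimizer $f_0=f_{P,\lambda_0}$ of the corresponding population
criterion. One would like to attach confidence sets to features of $f_0$ such
as its values, gradients, integrals or norms.

For smooth convex losses, Hable \cite{Hab12b} solved this problem for all
Hadamard-differentiable features $\psi:H\to\R^m$. Starting from
\[
  \sqrt n\,\big(\psi(f_n)-\psi(f_0)\big)\;\leadsto\;\mathcal N_m(0,\Sigma_P),
\]
he showed that a plug-in estimator $\hat\Sigma_n$ of $\Sigma_P$ is measurable
and strongly consistent \cite[Theorem 3.6]{Hab12b}. He then showed that, under
two explicit non-degeneracy conditions, the associated ellipsoids have the
nominal level in the limit \cite[Theorem 3.9]{Hab12b}. The purpose of the
present article is to prove these statements from first principles.

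\medskip

The original proof extends over two papers. In \cite{Hab12a}, entropy bounds
for balls of $H$ yield a Donsker class. The map $P\mapsto f_{P,\lambda_0}$,
whose influence function had been found in \cite{CS07}, is shown to be
Hadamard-differentiable on a set of finite measures, and the functional delta
method gives a Gaussian limit in $H$. In \cite{Hab12b}, the matrix $\Sigma_P$
is extracted from this limit. Consistency of $\hat\Sigma_n$ is deduced from
operator-norm continuity of the inverse Hessian, and non-degeneracy is proved
with the help of a second RKHS on the support of the covariates.

Sancetta \cite{San21} treats estimation in a ball of $H$, also by empirical
process methods. Closest to the present article is the work of Vayness and
Sangnier \cite[Theorem 2.1]{VS26}. They avoid empirical processes and obtain
the Gaussian limit in $H$ along the lines of the parametric proof, by a
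Cram\'er--Wold type theorem for asymptotically finite-dimensional sequences.
Their theorem assumes fourth moments and a locally Lipschitz second derivative
of the loss, so it does not cover the setting of \cite{Hab12b}. It also
concerns the limit law only, and not the estimation or the rank of $\Sigma_P$.

\medskip

The proof given here does not pass through a limit law in $H$. Let $K_P$ be
the Hessian of the regularized risk at $f_0$, let $\psi'$ be the derivative of
$\psi$, and put $u=K_P^{-1}\psi'$. We need the limit of the empirical Hessian
only when it is applied to the \emph{fixed} vectors $u_1,\dots,u_m$, and this
is a law of large numbers. That one fact gives both halves of the result.
Together with the mean value theorem for a real function, it gives asymptotic
normality for linear $\psi$. Together with strong convexity, it shows that the
empirical version of $u$ converges, and hence so does $\hat\Sigma_n$. A
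non-linear $\psi$ is reduced to a linear one by a variance calculation in a
weighted norm. The rank of $\Sigma_P$ is read off from the equation
$K_Pu=\psi'$.

The individual devices are known, and the contribution lies in combining them
so that nothing else is required. Lemma \ref{lem-stab} is the usual stability
bound for strongly convex problems; for kernel methods see \cite{Zha01} and
\cite[Chapter 5]{SC08}. Lemma \ref{lem-lln} merges the local envelope argument
of \cite[Lemma 4.3]{NM94} with the usual finite-dimensional approximation
behind the strong law in Hilbert spaces. Perturbing the estimator in the
direction of a Riesz representer such as $u$ is standard for sieve and
penalized estimators \cite{She97}; see also \cite{LBKL25}. The weighted norm
comes from the compact ellipsoids used to prove tightness in Hilbert spaces;
see \cite[Chapter VI]{Par67}.

\medskip

Section \ref{sec-setup} fixes the notation. Section \ref{sec-main} states the
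results and describes how to compute $\hat\Sigma_n$, and Section
\ref{sec-appl} contains two examples. The proofs are collected in the appendix.

\section{Regularized Kernel Methods}\label{sec-setup}

Let $\X$ be a measurable space, $\Y\subset\R$ a closed set, and
$\Z=\X\times\Y$. The observations $Z_i=(X_i,Y_i)$, $i\ge1$, are defined on a
probability space $(\Omega,\mathcal A,Q)$ and are independent with common
distribution $P$. The marginal of $P$ on $\X$ is $P_\X$, and $P(dy|x)$ is the
conditional distribution of the response. We write
\[
  P\xi=\int\xi\,dP,\qquad \Pn\xi=\frac1n\sum_{i=1}^n\xi(Z_i),
\]
and regard functions of $x$ also as functions of $z=(x,y)$.

Let $k$ be a kernel on $\X$ with RKHS $H$, inner product $\la\cdot,\cdot\ra$
and norm $\|\cdot\|$. With $\Phi(x)=k(\cdot,x)$, we have $f(x)=\la f,\Phi(x)\ra$
for $f\in H$. A loss function is a measurable map $L:\Z\times\R\to[0,\infty)$,
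and $L'$, $L''$ denote its derivatives in the last argument. For $f\in H$, put
$L_f(z)=L(z,f(x))$, and define $L'_f$ and $L''_f$ in the same way.

Fix $\lambda_0>0$ and random variables $\Lambda_n:\Omega\to(0,\infty)$, which
may depend on the data in any way. The target and its estimator are
\[
  f_0=\operatorname*{arg\,min}_{f\in H}\big(PL_f+\lambda_0\|f\|^2\big),
  \qquad
  f_n=\operatorname*{arg\,min}_{f\in H}\big(\Pn L_f+\Lambda_n\|f\|^2\big).
\]
In \cite{Hab12b}, they are called $f_{P,\lambda_0}$ and
$f_{\mathbf D_n,\Lambda_n}$. Convergence in distribution is written $\leadsto$,
and $O_Q$, $o_Q$ are the stochastic order symbols.

\section{Asymptotic Confidence Sets}\label{sec-main}

\subsection{Theory}\label{subsec-theory}

\begin{assumption}\label{ass-basic}
The space $H$ is separable, its elements are measurable, and
$k(x,x)\le\kappa^2$ for some $\kappa>0$ and all $x\in\X$. For every $z\in\Z$,
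the function $L(z,\cdot)$ is convex and twice continuously differentiable. For
every $a>0$, there is a $P$-integrable function $b_a$ such that
\[
  L(z,t)+L'(z,t)^2+L''(z,t)\;\le\;b_a(z)
  \qquad\text{for all } z\in\Z,\ |t|\le a .
\]
\end{assumption}

This follows from \cite[Assumption 3.1]{Hab12b}. There, $k$ is a smooth kernel
on a compact subset of $\R^d$, so $k$ is bounded and $H$ is a separable space
of continuous functions. Moreover, for $|t|\le a$, the functions $L$ and $|L'|$
are bounded there by square-integrable functions of $z$, and $L''$ by a
constant.

Throughout, $\psi:H\to\R^m$ is measurable\footnote{This is tacit in
\cite{Hab12b} and serves only to make the coverage probability well defined.
Without it, the remainder $R(h_n)$ in the appendix is still negligible in outer
probability, so that the inner and outer coverage probabilities both tend to
$1-\alpha$.} and Hadamard-differentiable at $f_0$. That is, there is a
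$\psi'=(\psi'_1,\dots,\psi'_m)\in H^m$ such that
\[
  \frac{\psi(f_0+t_iv_i)-\psi(f_0)}{t_i}\;\longrightarrow\;\la\psi',v\ra
  \qquad\text{whenever } t_i\searrow0 \text{ and } v_i\to v \text{ in } H .
\]
Inner products and operators act on $H^m$ componentwise, and elements of $H^m$
are also viewed as $\R^m$-valued functions. The population Hessian at $f_0$ and
the empirical Hessian at $f\in H$ are the operators
\[
  K_Ph=2\lambda_0h+P\big(L''_{f_0}\,h\,\Phi\big),
  \qquad
  K_{n,f}\,h=2\Lambda_nh+\Pn\big(L''_{f}\,h\,\Phi\big)
\]
on $H$. We check at the start of the appendix that $f_0$ and $f_n$ are well
defined and that these operators are self-adjoint and invertible. Put
\[
  u=K_P^{-1}\psi',\qquad g=-L'_{f_0}u,\qquad
  \Sigma_P=\operatorname{Cov}\big(g(Z_1)\big).
\]

\begin{theorem}\label{thm-normal}
Suppose that Assumption \ref{ass-basic} holds and that
$\sqrt n(\Lambda_n-\lambda_0)\to0$ in probability. Then
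\[
  \sqrt n\,\big(\psi(f_n)-\psi(f_0)\big)
  \;=\;\sqrt n\,(\Pn-P)g+o_Q(1)\;\leadsto\;\mathcal N_m(0,\Sigma_P).
\]
\end{theorem}

To estimate $\Sigma_P$, one needs an estimator of $\psi'$. The following is
\cite[Assumption 3.5]{Hab12b}.

\begin{assumption}\label{ass-deriv}
The maps $\hat\psi'_n:\Omega\to H^m$ are measurable, and $\hat\psi'_n\to\psi'$
in $H^m$ almost surely.
\end{assumption}

Define
\[
  \hat u_n=K_{n,f_n}^{-1}\hat\psi'_n,\qquad
  \hat g_n=-L'_{f_n}\hat u_n,\qquad
  \hat\Sigma_n=\Pn\big(\hat g_n\hat g_n\T\big)-(\Pn\hat g_n)(\Pn\hat g_n)\T .
\]
By self-adjointness, $u(x)=\la\psi',K_P^{-1}\Phi(x)\ra$ and
$\hat u_n(x)=\la\hat\psi'_n,K_{n,f_n}^{-1}\Phi(x)\ra$. Hence $\Sigma_P$ and
$\hat\Sigma_n$ are exactly the matrices of
\cite[Proposition 3.4 and Theorem 3.6]{Hab12b}.

\begin{theorem}\label{thm-cov}
Suppose that Assumptions \ref{ass-basic} and \ref{ass-deriv} hold and that
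$\Lambda_n\to\lambda_0$ almost surely. Then $\hat\Sigma_n$ is measurable and
$\hat\Sigma_n\to\Sigma_P$ almost surely.
\end{theorem}

The last assumption rules out a singular limit.

\begin{assumption}\label{ass-nondeg}
\textup{(i)} For $P_\X$-almost every $x$, the function
$y\mapsto L'_{f_0}(x,y)$ is not $P(dy|x)$-almost surely constant.
\textup{(ii)} If $c\in\R^m$ and $c\T\psi'=0$ $P_\X$-almost surely, then $c=0$.
\end{assumption}

In \cite[Assumption 3.8]{Hab12b}, the function in (i) takes two different
values on the support of $P(dy|x)$, and the $\psi'_j$ are linearly independent
on the support of $P_\X$. These conditions imply (i) and (ii): all functions
involved are continuous in that setting, and a continuous function which almost
surely equals a constant does so everywhere on the support.

\begin{theorem}\label{thm-conf}
Suppose that Assumptions \ref{ass-basic}, \ref{ass-deriv} and \ref{ass-nondeg}
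hold and that $\sqrt n(\Lambda_n-\lambda_0)\to0$ almost surely. For
$\alpha\in(0,1)$, let $\chi^2_{m,\alpha}$ be the $(1-\alpha)$-quantile of the
$\chi^2_m$-distribution, and put
\[
  C_{n,\alpha}=\Big\{\tau\in\R^m:\;
    n\big(\tau-\psi(f_n)\big)\T\hat\Sigma_n^{-1}\big(\tau-\psi(f_n)\big)
    \le\chi^2_{m,\alpha}\Big\}.
\]
Then $\Sigma_P$ is positive definite and
\[
  Q\big(\psi(f_0)\in C_{n,\alpha}\big)\;\longrightarrow\;1-\alpha .
\]
\end{theorem}

Almost surely, $\hat\Sigma_n$ is singular for at most finitely many $n$, so it
does not matter how $C_{n,\alpha}$ is defined in that case. By the comparisons
above, Theorems \ref{thm-normal}, \ref{thm-cov} and \ref{thm-conf} contain
Corollary 3.3, Proposition 3.4, Theorem 3.6 and Theorem 3.9 of \cite{Hab12b}.

\subsection{Computation of the Covariance Estimator}\label{subsec-comp}

The matrix $\hat\Sigma_n$ involves $\hat u_n$ only through its values at the
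observed covariates. These values solve a non-singular linear system, so the
choice of a basis and the pseudoinverse in \cite[Proposition 3.10]{Hab12b} can
be avoided.

\begin{proposition}\label{prop-comp}
Suppose that Assumption \ref{ass-basic} holds. Let $G=(k(X_i,X_j))_{i,j\le n}$,
let $W$ be the diagonal matrix with entries $L''_{f_n}(Z_i)$, and let $\Psi$ be
the $n\times m$-matrix with rows $\hat\psi'_n(X_i)\T$. Then
$M=2\Lambda_nI+\frac1nGW$ is invertible, and $\hat u_n(X_i)\T$ is the $i$-th
row of $M^{-1}\Psi$.
\end{proposition}

\section{Applications}\label{sec-appl}

Every application of the theorems of \cite{Hab12b} is covered by Section
\ref{sec-main}. We add two examples.

\medskip

\textbf{Example 1}: A non-smooth kernel on an unbounded domain

Take $\X=\R^d$, the Laplace kernel $k(x,x')=e^{-|x-x'|}$ and
$L(x,y,t)=(y-t)^2$. Assumption \ref{ass-basic} holds with
$b_a(z)=5(|y|+a)^2+2$ as soon as $\mathbb EY_1^2<\infty$; for this loss,
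\cite{Hab12b} requires a fourth moment. For $\psi(f)=f(x_0)$, we can take
$\hat\psi'_n=\psi'=k(\cdot,x_0)$, which vanishes nowhere. Suppose that, for
$P_\X$-almost every $x$, the distribution $P(dy|x)$ is not a point mass. With
$\Lambda_n$ as in Theorem \ref{thm-conf}, the interval with endpoints
$f_n(x_0)\pm(\chi^2_{1,\alpha}\hat\Sigma_n/n)^{1/2}$ then covers $f_0(x_0)$
with probability tending to $1-\alpha$. \hfill$\Box$

\medskip

\textbf{Example 2}: The Gaussian limit in $H$

The limit theorem \cite[Theorem 3.1]{Hab12a}, from which \cite{Hab12b} starts,
is a by-product here. By Step 1 in the proof of Theorem \ref{thm-normal}, the
sequence $\sqrt n(f_n-f_0)$ is tight in $H$. By the theorem itself,
$\la v,\sqrt n(f_n-f_0)\ra$ has a centered normal limit for every $v\in H$.
Since these marginals determine a law on $H$, Prokhorov's theorem shows that
$\sqrt n(f_n-f_0)$ converges weakly to a centered Gaussian law. \hfill$\Box$

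\section{Conclusions}\label{sec-concl}

For a fixed target $f_{P,\lambda_0}$, the confidence sets of \cite{Hab12b} can
be justified by strong convexity and finite-dimensional limit theorems.
Smoothness of the kernel, compactness of the input space and square
integrability of the loss itself play no role. As in \cite{Hab12b}, the results
concern the regularized minimizer and twice differentiable losses. The bounds
below deteriorate as $\lambda_0\to0$ and say nothing about a minimizer of the
unregularized risk.

\section{Appendix: Proofs}\label{sec-proofs}

Assumption \ref{ass-basic} is in force from now on. We have
$\|\Phi(x)\|\le\kappa$ and $\|f\|_\infty\le\kappa\|f\|$, and $\Phi$ is
measurable because $H$ is separable. For a measurable $\xi$ with values in a
separable Hilbert space and $P\|\xi\|<\infty$, the vector $P\xi$ is defined by
$\la P\xi,h\ra=P\la\xi,h\ra$, and $\|P\xi\|\le P\|\xi\|$.

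Both regularized risks are finite, continuous, strictly convex and coercive, so
$f_0$ and $f_n$ exist and are unique. Let
\[
  F_n(f)=2\Lambda_nf+\Pn\big(L'_f\Phi\big),\qquad
  h_n=f_n-f_0,\qquad r_n=F_n(f_0).
\]
Differentiating the two risks along lines, by dominated convergence, gives
\begin{equation}\label{eq-foc}
  F_n(f_n)=0\qquad\text{and}\qquad 2\lambda_0f_0+P\big(L'_{f_0}\Phi\big)=0 .
\end{equation}
Therefore
\begin{equation}\label{eq-res}
  r_n=2(\Lambda_n-\lambda_0)f_0+(\Pn-P)\big(L'_{f_0}\Phi\big).
\end{equation}
Put $b=1+b_a$ with $a=\kappa(\|f_0\|+1)$. Then
\begin{equation}\label{eq-env}
  |L'_f|\le b,\qquad (L'_f)^2\le b,\qquad 0\le L''_f\le b
  \qquad\text{whenever }\|f-f_0\|\le1 .
\end{equation}
The form $\la K_Ph,v\ra=2\lambda_0\la h,v\ra+P(L''_{f_0}hv)$ is an inner
product equivalent to that of $H$. By the Riesz representation theorem, the
self-adjoint operator $K_P$ is therefore invertible. The same applies to
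$K_{n,f}$.

\begin{lemma}\label{lem-stab}
Let $T=F_n$ or $T=K_{n,f_n}$. Then
\begin{equation}\label{eq-stab}
  2\Lambda_n\|h-v\|\;\le\;\|T(h)-T(v)\|\qquad\text{for all }h,v\in H .
\end{equation}
Moreover, $f_n$ is measurable, and so is $\hat u_n$ if $\hat\psi'_n$ is.
\end{lemma}

\begin{proof}
The difference $\la T(h)-T(v),h-v\ra-2\Lambda_n\|h-v\|^2$ equals
\[
  \Pn\big((L'_h-L'_v)(h-v)\big)\qquad\text{or}\qquad
  \Pn\big(L''_{f_n}(h-v)^2\big).
\]
Both are non-negative by convexity, so the Cauchy--Schwarz inequality gives
\eqref{eq-stab}.

Let $(v_i)$ be a dense sequence in $H$. Since $F_n$ is continuous and vanishes
at $f_n$, there is a first $v_i$ with $\|F_n(v_i)\|<1/\ell$. It is a measurable
function of $\omega$, and by \eqref{eq-stab} it tends to $f_n$ as
$\ell\to\infty$. So $f_n$ is measurable. The same argument with the condition
$\|K_{n,f_n}v_i-\hat\psi'_{n,j}\|<1/\ell$ applies to $\hat u_{n,j}$.
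\end{proof}

\begin{lemma}\label{lem-lln}
Let $\Theta$ and $E$ be separable Hilbert spaces and $\theta_0\in\Theta$. Let
$\phi_\theta(z)\in E$ be measurable in $z\in\Z$ and continuous in
$\theta\in\Theta$. Suppose that $\|\phi_\theta\|\le B$ for a $P$-integrable $B$
and all $\theta$ near $\theta_0$. Then there is an event of probability one on
which
\[
  \Pn\phi_{\theta_n}\to P\phi_{\theta_0}
  \qquad\text{for every sequence }\theta_n\to\theta_0 .
\]
\end{lemma}

\begin{proof}
Let $\pi_\ell$ be orthogonal projections of finite rank which converge
pointwise to the identity of $E$. For large $\ell$, put
\[
  \rho_\ell(z)=\sup_{\|\theta-\theta_0\|<1/\ell}
     \big\|\phi_\theta(z)-\pi_\ell\phi_{\theta_0}(z)\big\|\;\le\;2B(z).
\]
This is measurable because the supremum can be taken over a countable set. As
$\rho_\ell\to0$ pointwise, we have $P\rho_\ell\to0$. If
$\|\theta_n-\theta_0\|<1/\ell$, then
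\[
  \|\Pn\phi_{\theta_n}-P\phi_{\theta_0}\|
  \;\le\;\Pn\rho_\ell+\big\|(\Pn-P)\pi_\ell\phi_{\theta_0}\big\|+P\rho_\ell .
\]
The right side does not involve $\theta_n$. By the finite-dimensional strong
law, almost surely it tends to $2P\rho_\ell$ for every $\ell$. Now let
$\ell\to\infty$.
\end{proof}

\begin{lemma}\label{lem-key}
Suppose that $\Lambda_n\to\lambda_0$ almost surely. Then, on an event of
probability one, $f_n\to f_0$ and
\begin{equation}\label{eq-key}
  K_{n,\tilde f_n}u_j\;\longrightarrow\;\psi'_j
  \qquad\text{for all } j\le m \text{ and all sequences }\tilde f_n\to f_0 .
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{lem-lln} for the single function $L'_{f_0}\Phi$ and \eqref{eq-res}
give $r_n\to0$. By \eqref{eq-foc} and \eqref{eq-stab},
\begin{equation}\label{eq-cons}
  2\Lambda_n\|h_n\|\le\|r_n\| ,
\end{equation}
so $f_n\to f_0$. By \eqref{eq-env}, Lemma \ref{lem-lln} also applies to
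$\phi_f=L''_fu_j\Phi$, and it gives $K_{n,\tilde f_n}u_j\to K_Pu_j=\psi'_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-normal}]
We may assume that $\Lambda_n\to\lambda_0$ almost surely. Indeed, it suffices
that every subsequence has a further subsequence along which the claims hold.
Choose the latter so that $\Lambda_n\to\lambda_0$ almost surely along it, and
reset $\Lambda_n=\lambda_0$ for all other $n$.

\smallskip

\emph{Step 1: the rate in a weighted norm.}
Let $(e_\ell)$ be an orthonormal basis of $H$. Since
$\sum_\ell e_\ell(x)^2=\|\Phi(x)\|^2\le\kappa^2$, the series
$\sum_\ell P(be_\ell^2)$ converges. Hence there are weights $w_\ell\ge1$,
tending to infinity if $\dim H=\infty$, such that
\[
  C=\sum_\ell w_\ell\,P(be_\ell^2)<\infty .
\]
(Choose $\ell_1<\ell_2<\dots$ so that the tail of the series from $\ell_i$ on
is at most $2^{-i}$, and put $w_\ell=1+\#\{i:\ell_i\le\ell\}$.) Define
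\[
  \|h\|_*^2=\sum_\ell w_\ell\la h,e_\ell\ra^2\;\in\;[0,\infty].
\]
Then $\|h\|\le\|h\|_*$. The set $\{\|h\|_*\le1\}$ is relatively compact in $H$,
because it is bounded and its coordinate tails are uniformly small. By
\eqref{eq-foc} and \eqref{eq-env},
\begin{align*}
  \|2\lambda_0f_0\|_*^2
    &=\sum_\ell w_\ell\big(P(L'_{f_0}e_\ell)\big)^2\le C,\\
  n\,\mathbb E\big\|(\Pn-P)(L'_{f_0}\Phi)\big\|_*^2
    &=\sum_\ell w_\ell\operatorname{Var}_P(L'_{f_0}e_\ell)\le C .
\end{align*}
So \eqref{eq-res} and Markov's inequality give $\|r_n\|_*=O_Q(n^{-1/2})$, and
\eqref{eq-cons} gives $\|h_n\|=O_Q(n^{-1/2})$. Also
$P(b\|\Phi\|_*)\le Pb+P(b\|\Phi\|_*^2)=Pb+C$, so that
$\Pn(b\|\Phi\|_*)=O_Q(1)$. The identity $F_n(f_n)-F_n(f_0)=-r_n$ reads
\[
  2\Lambda_nh_n=-r_n-\Pn\big((L'_{f_n}-L'_{f_0})\Phi\big).
\]
With probability tending to one, $\|h_n\|\le1$. In that case
$|L'_{f_n}-L'_{f_0}|\le\kappa\|h_n\|\,b$ by \eqref{eq-env}, and so
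\[
  2\Lambda_n\|h_n\|_*\;\le\;\|r_n\|_*+\kappa\|h_n\|\,\Pn\big(b\|\Phi\|_*\big).
\]
Thus $\|h_n\|_*=O_Q(n^{-1/2})$.

\smallskip

\emph{Step 2: reduction to a linear functional.}
Let $R(h)=\psi(f_0+h)-\psi(f_0)-\la\psi',h\ra$. Then $R(h)=o(\|h\|_*)$ as
$\|h\|_*\to0$. Otherwise there would be $\varepsilon>0$, $t_i\searrow0$ and
$v_i$ with $\|v_i\|_*=1$ and $|R(t_iv_i)|\ge\varepsilon t_i$. But $(v_i)$ has a
subsequence converging in $H$, along which $R(t_iv_i)/t_i\to0$ by Hadamard
differentiability. By Step 1, therefore, $R(h_n)=o_Q(n^{-1/2})$.

\smallskip

\emph{Step 3: the linear term.}
Fix $j\le m$. The real function $s\mapsto\la u_j,F_n(f_0+sh_n)\ra$ equals
$\la u_j,r_n\ra$ at $s=0$ and vanishes at $s=1$. Its derivative is
$\la K_{n,f_0+sh_n}u_j,h_n\ra$. By the mean value theorem, there is an
$\tilde f_n$ on the segment from $f_0$ to $f_n$ such that
\[
  \Delta_n:=\la\psi'_j,h_n\ra+\la u_j,r_n\ra
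  \;=\;\big\la\psi'_j-K_{n,\tilde f_n}u_j,\;h_n\big\ra .
\]
By Lemma \ref{lem-key}, the random variable $\Delta_n/\|h_n\|$, with $0/0=0$,
tends to zero almost surely. This is a pathwise argument, so $\tilde f_n$ need
not be measurable. Hence $\Delta_n=o_Q(n^{-1/2})$. By \eqref{eq-res},
\[
  -\la u_j,r_n\ra=(\Pn-P)g_j-2(\Lambda_n-\lambda_0)\la u_j,f_0\ra
  =(\Pn-P)g_j+o_Q(n^{-1/2}).
\]
Together with Step 2, this proves the expansion. Since $u$ is bounded, $g$ is
square-integrable by \eqref{eq-env}, and the central limit theorem in $\R^m$
gives the limit law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-cov}]
The matrix $\hat\Sigma_n$ is a measurable function of
$(Z_1,\dots,Z_n,f_n,\hat u_n)$, so it is measurable by Lemma \ref{lem-stab}.
By \eqref{eq-stab}, Assumption \ref{ass-deriv} and \eqref{eq-key} with
$\tilde f_n=f_n$,
\[
  2\Lambda_n\|\hat u_{n,j}-u_j\|
  \;\le\;\big\|\hat\psi'_{n,j}-K_{n,f_n}u_j\big\|\;\longrightarrow\;0
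  \qquad\text{almost surely.}
\]
Thus $(f_n,\hat u_n)\to(f_0,u)$ almost surely in $H\times H^m$. Apply Lemma
\ref{lem-lln} with $\theta=(f,v)$ to the functions $-L'_fv$ and
$(L'_f)^2vv\T$. By \eqref{eq-env}, both are bounded by a multiple of $b$ for
$\theta$ near $(f_0,u)$. It follows that $\Pn\hat g_n\to Pg$ and
$\Pn(\hat g_n\hat g_n\T)\to P(gg\T)$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-conf}]
Suppose that $c\T\Sigma_Pc=0$, and put $v=c\T u\in H$. Then
$L'_{f_0}(x,y)v(x)$ is $P$-almost surely constant. Conditioning on $x$ and
using Assumption \ref{ass-nondeg}(i), we get $v=0$ $P_\X$-almost surely. Hence
$P(L''_{f_0}v\,\Phi)=0$, and so
\[
  c\T\psi'=K_Pv=2\lambda_0v .
\]
This function vanishes $P_\X$-almost surely, so $c=0$ by Assumption
\ref{ass-nondeg}(ii). Thus $\Sigma_P$ is positive definite. Theorems
\ref{thm-normal} and \ref{thm-cov} and Slutsky's lemma now give
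\[
  n\big(\psi(f_n)-\psi(f_0)\big)\T\hat\Sigma_n^{-1}
   \big(\psi(f_n)-\psi(f_0)\big)\;\leadsto\;\chi^2_m ,
\]
and the claim follows because the limit has a continuous distribution function.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-comp}]
Evaluating $K_{n,f_n}\hat u_n=\hat\psi'_n$ at $X_1,\dots,X_n$ gives $MU=\Psi$,
where $U$ has rows $\hat u_n(X_i)\T$. If $Mc=0$, then
\[
  0=c\T WMc=2\Lambda_nc\T Wc+\tfrac1n(Wc)\T G(Wc).
\]
As $W$ and $G$ are positive semidefinite, this forces $Wc=0$, and then
$2\Lambda_nc=Mc=0$.
\end{proof}

\end{document}
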